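\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\ilr}{ilr}
\DeclareMathOperator{\vect}{vec}

\title{A short proof for the distribution of calibrated likelihood functions on the Aitchison simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibration ties together the distributions that a likelihood function has under the different hypotheses. No\'e, Nautsch, Matrouf, Bousquet and Bonastre showed that, in isometric-log-ratio coordinates, normality under one hypothesis forces normality under all of them, with a common covariance matrix that determines every mean. Their proof goes through two inductions and a system of quadratic equations. We prove the same theorem, explicit means included, from one telescoping sum and one difference of squares. Each unknown density turns out to be a constant multiple of the announced Gaussian density. The constant must be one, and this gives both the distribution and the constraint on the mean. The steps are equivalences, so they also prove the converse. Along the way, we correct a misprinted coefficient and obtain the invertibility of the map from covariances to divergences, which the original paper left unproved.
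\end{abstract}

\section{Introduction}

A forecaster is calibrated when the events to which it gives probability $p$ occur with frequency $p$ \citep{dawid1982}. The same demand can be made of a system that reports evidence and leaves the prior to its user. With two hypotheses, such a system outputs a log-likelihood-ratio (LLR), and calibration becomes \emph{idempotence}: treating the output as data and computing its LLR gives the output back. If an idempotent LLR is Gaussian under one hypothesis, then it is Gaussian under both, and a single number fixes the two distributions. This fact goes back to Turing \citep{good1979} and to detection theory \citep{peterson1954}. It was brought to speaker recognition by \citet{leeuwen2013}.

With $D$ hypotheses, a likelihood function can be viewed as a composition \citep{aitchison1986,egozcue2018} and described by its $D-1$ isometric-log-ratio (ILR) coordinates \citep{egozcue2003}. \citet{noe2025} call this vector the ILRL. Their main theorem (their Section~4.1) extends the Gaussian result to it, with explicit means. Their proof (their Appendix~B) is the only one we know of for this statement, and it has three stages. A first induction computes each density from the geometric mean of all the preceding ones. A second induction solves the resulting recursion on the means. Finally, a system of quadratic equations is expanded to find the first mean. The purpose of this paper is to replace these stages by a direct comparison of two densities.

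The underlying mechanism is classical: an exponential tilt of a Gaussian shifts its mean and keeps its covariance. It is behind Le Cam's third lemma \citep[Chapter~6]{vaart1998}, and it is used for H\"usler--Reiss distributions, where the same Gaussian family appears in other coordinates; see \citet[Example~3.13]{hentschel2026dir} and \citet[Section~3.1]{molchanov2026}. A proof along those lines would combine a change of coordinates with the tilting rule, for the distributions, and with the Gaussian Laplace transform, for the constraint. We need to quote neither. Both conclusions are read from the affine log-ratio of two Gaussian densities, familiar from linear discriminant analysis \citep[Chapter~6]{anderson2003}, which we recompute in one line. The idea of obtaining the constraint from the total mass is that of the binary proof \citep[Section~3]{leeuwen2013}, and \citet{noe2025} use it too. We therefore claim no new fact about Gaussians, only a shorter derivation of the theorem.

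Section~\ref{sec:binary} shows the argument for two hypotheses. Section~\ref{sec:ilr} recovers ordinary LLRs from the ILR coordinates, which is the step that removes the inductions. Section~\ref{sec:main} states the theorem, and Section~\ref{sec:cda} applies its converse. The whole proof is in Appendix~\ref{app:proof}.

The paper contributes the following:
\begin{itemize}
\item A self-contained proof of the theorem of \citet{noe2025} for every $D$, with no induction and no quadratic system, which gives the converse at the same time;
\item The correction of a misprint in the matrix $\bm B$ of that theorem, which matters as soon as $D\geq4$;
\item As a by-product, a positive answer to their question of whether the Kullback--Leibler divergences determine the covariance matrix.
\end{itemize}

\section{From idempotence to proportional densities}
\label{sec:binary}

Let $l$ be a score with densities $f_1$ and $f_2$ under two hypotheses. It is a calibrated LLR if $\log(f_1(l)/f_2(l))=l$. Suppose that $f_1$ is the density of $\mathcal N(\mu,\sigma^2)$, and let $g$ be the density of $\mathcal N(\mu-\sigma^2,\sigma^2)$. Then
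\begin{equation}
\log\frac{f_1(l)}{g(l)}=\frac{(l-\mu+\sigma^2)^2-(l-\mu)^2}{2\sigma^2}=l-c,
\qquad\text{where } c=\mu-\frac{\sigma^2}{2}.
\end{equation}
Calibration therefore says that $f_2=e^{-c}g$. Both $f_2$ and $g$ have mass one, so $c=0$ and $f_2=g$. This is the binary result: $\sigma^2=2\mu$ and $l\mid H_2\sim\mathcal N(-\mu,\sigma^2)$.

Nothing here depends on $l$ being a scalar. To repeat the argument with $D$ hypotheses, we only need to write $\log(f_1/f_i)$ as a linear function of the ILRL.

\section{Log-likelihood-ratios in isometric-log-ratio coordinates}
\label{sec:ilr}

Let $D\geq2$. The ILR transformation sends $\bm w\in(0,\infty)^D$ to the vector of $\mathbb R^{D-1}$ with components
\begin{equation}
\label{eq:ilr}
\ilr(\bm w)_k=\frac{1}{\sqrt{k(k+1)}}\log\frac{w_1\cdots w_k}{w_{k+1}^{\,k}},\qquad 1\leq k\leq D-1.
\end{equation}
This is the basis used by \citet{noe2025}. Let $\bm e_1,\dots,\bm e_{D-1}$ be the canonical basis of $\mathbb R^{D-1}$, and put
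\[
s_k=\frac{1}{\sqrt{k(k+1)}},\qquad t_k=\sqrt{\frac{k+1}{k}},\qquad \bm a_k=t_k\bm e_k.
\]
For $2\leq i\leq D$, define
\begin{equation}
\label{eq:u}
\bm u_i=\bm a_{i-1}+\sum_{j=1}^{i-2}\frac{\bm a_j}{j+1}=[s_1,\dots,s_{i-2},\,t_{i-1},\,0,\dots,0]^T.
\end{equation}

\begin{lemma}
\label{lem:llr}
For all $\bm w\in(0,\infty)^D$ and $2\leq i\leq D$, we have $\bm u_i^T\ilr(\bm w)=\log(w_1/w_i)$.
\end{lemma}

This is the standard passage from isometric to additive log-ratios \citep{egozcue2003}, written out for the basis at hand. It is a telescoping sum; see Appendix~\ref{app:proof}. An ILR component compares a hypothesis with all those that precede it, which is why the original proof is recursive. The projection on $\bm u_i$ compares $H_i$ with $H_1$ alone.

\section{Calibrated Gaussian likelihood functions}
\label{sec:main}

Let $\bm l$ be a random vector of $\mathbb R^{D-1}$ with density $f_i$ under the hypothesis $H_i$, for $1\leq i\leq D$. We use the notion of calibration of \citet{noe2025}.

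\begin{definition}
\label{def:calib}
The ILRL $\bm l$ is calibrated if, on a set that has probability one under every hypothesis, the densities are positive and
\begin{equation}
\label{eq:idem}
\ilr\big([f_1(\bm l),\dots,f_D(\bm l)]^T\big)=\bm l.
\end{equation}
\end{definition}

\subsection{The constraint on the distributions}

Define the $(D-1)\times(D-1)$ matrices $\bm A=\{\alpha_{ij}\}$ and $\bm B^{(b)}=\{\beta^{(b)}_{ij}\}$, for $1\leq b\leq D-1$, by
\begin{equation}
\label{eq:AB}
\alpha_{ij}=\begin{cases}2t_i&\text{if } j=i,\\ 2s_j&\text{if } j<i,\\ 0&\text{otherwise,}\end{cases}
\qquad\qquad
\beta^{(b)}_{ij}=\begin{cases}t_i^2&\text{if } j=b=i,\\ 2t_is_b&\text{if } j=i\text{ and } b<i,\\ s_js_b&\text{if } j<i\text{ and } b<i,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Let $\bm B=[\bm B^{(1)}\ \cdots\ \bm B^{(D-1)}]$, and let $\vect$ stack the columns of a matrix. These are the matrices of \citet{noe2025}, up to the misprint discussed below. The matrix $\bm A$ is triangular with a positive diagonal, hence invertible.

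\begin{theorem}
\label{th:main}
Let $\bm l\mid H_1\sim\mathcal N(\bm\mu_1,\bm\Sigma)$, with $\bm\Sigma$ positive definite\footnote{\citet{noe2025} make the same assumption, without which $f_1$ would not exist.}. Then $\bm l$ is calibrated if and only if both of the following hold:
\begin{itemize}
\item[(a)] for all $2\leq i\leq D$, $\ \bm l\mid H_i\sim\mathcal N(\bm\mu_i,\bm\Sigma)$, where
\[
\bm\mu_i=\bm\mu_1-\bm\Sigma\bm u_i=\bm\mu_1-\bm\Sigma\bm a_{i-1}-\sum_{j=1}^{i-2}\frac{1}{j+1}\bm\Sigma\bm a_j;
\]
\item[(b)] $\bm\mu_1=\bm A^{-1}\bm B\vect(\bm\Sigma)$.
\end{itemize}
\end{theorem}

Thus each positive definite matrix is the covariance of exactly one calibrated Gaussian family. The ``only if'' part is the theorem of \citet{noe2025}. The proof, in Appendix~\ref{app:proof}, is the argument of Section~\ref{sec:binary} with $\bm u_i^T\bm l$ as the LLR: calibration makes $f_i$ proportional to the Gaussian density in (a), and (b) says that the $D-1$ factors of proportionality equal one.

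\paragraph{Remark:} In the third case of $\beta^{(b)}_{ij}$, the original paper prints $1/\big(jb\sqrt{(j+1)(b+1)}\big)$, whereas $s_js_b=1/\sqrt{jb(j+1)(b+1)}$. This is only a misprint, since the system from which it derives $\bm B$ has the coefficient $t_jt_b/((j+1)(b+1))=s_js_b$. The two versions agree for $D\leq3$, but the correction is needed beyond that. For $D=4$ and $\bm\Sigma=\bm I$, calibration forces $(\bm A\bm\mu_1)_3=\frac12+\frac16+\frac43=2$, while the printed entries would give $\frac12+\frac1{12}+\frac43=\frac{23}{12}$.

\subsection{The parameters in terms of the divergences}

Let $d_{i,j}=D_{KL}(f_i\Vert f_j)$ and $\bm\Delta=\{d_{i,j}\}_{1\leq i,j\leq D}$. \citet{noe2025} write the $\binom D2$ divergences as a square matrix $\bm M$ times the $\binom D2$ free entries of $\bm\Sigma$. They note that they did not prove $\bm M$ to be invertible.

Write Equation~\ref{eq:ilr} as $\ilr(\bm w)=\bm V\log\bm w$, with the logarithm taken componentwise, and let $\bm v_1,\dots,\bm v_D$ be the columns of $\bm V$.

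\begin{corollary}
\label{cor:div}
For a calibrated Gaussian ILRL,
\begin{equation}
\label{eq:div}
d_{i,j}=\tfrac12(\bm v_i-\bm v_j)^T\bm\Sigma(\bm v_i-\bm v_j),\qquad
\bm\Sigma=-\bm V\bm\Delta\bm V^T,\qquad
\bm\mu_i=-\sum_{j=1}^Dd_{i,j}\bm v_j.
\end{equation}
Moreover, $\bm M$ is invertible.
\end{corollary}

The pairwise separabilities therefore determine the whole family. Appendix~\ref{app:div} has the proof, which is not needed for Theorem~\ref{th:main}. The first formula identifies $2\bm\Delta$ with the variation matrix of \citet{aitchison1986}. The second is then the classical recovery of inner products from squared distances \citep{schoenberg1935}; see also \citet[Proposition~4.1]{hentschel2026link}. The H\"usler--Reiss counterparts of the last two formulas are in \citet[Equation~3.2]{hentschel2026dir}.

\section{Application: The base space of compositional discriminant analysis}
\label{sec:cda}

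The discriminant analysis of \citet{noe2025} maps the data to a vector $\bm z=(\bm l,\bm r)$. Under the $i$th class, $\bm l$ has the density $g_i$ of $\mathcal N(\bm\mu_i,\bm\Sigma)$, with the means given by (a) and (b). The residual $\bm r$ is independent of $\bm l$ and has a density $h$ common to all classes. The method relies on $\bm l$ being the ILRL of $\bm z$, which their Appendix~D establishes with a further induction.

This now follows from the ``if'' part of Theorem~\ref{th:main}. A common factor cancels in Equation~\ref{eq:ilr}, so wherever $h(\bm r)>0$,
\[
\ilr\big([g_1(\bm l)h(\bm r),\dots,g_D(\bm l)h(\bm r)]^T\big)=\ilr\big([g_1(\bm l),\dots,g_D(\bm l)]^T\big)=\bm l.
\]
The last equality holds for every $\bm l$ by continuity.

\section{Conclusion and perspectives}

Once each hypothesis is compared directly with the first, the multiclass theorem takes the same computation as the binary one. The matrices $\bm A$ and $\bm B$ list the coefficients of the equations $2\bm u_i^T\bm\mu_1=\bm u_i^T\bm\Sigma\bm u_i$. These say that, under $H_1$, each LLR $\bm u_i^T\bm l$ has a variance equal to twice its mean.

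Lemma~\ref{lem:llr} does not involve normality. For any density $f_1$, calibration forces $f_i(\bm l)=e^{-\bm u_i^T\bm l}f_1(\bm l)$. Other families that are closed under exponential tilting, such as Gaussian mixtures, could thus serve as reference distributions when a single Gaussian fits the scores poorly.

\appendix

\section{Proof of the constraint on the distributions}
\label{app:proof}

This appendix proves Lemma~\ref{lem:llr} and Theorem~\ref{th:main} from the definitions alone.

\begin{proof}[Proof of Lemma~\ref{lem:llr}]
Let $m_k$ be the average of $\log w_1,\dots,\log w_k$. By Equation~\ref{eq:ilr},
\[
\bm a_k^T\ilr(\bm w)=m_k-\log w_{k+1}=(k+1)(m_k-m_{k+1}).
\]
Hence
\[
\bm u_i^T\ilr(\bm w)=(m_{i-1}-\log w_i)+\sum_{j=1}^{i-2}(m_j-m_{j+1})=m_1-\log w_i=\log\frac{w_1}{w_i}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
A set of probability one under $H_1$ has a Lebesgue-null complement, so identities between densities are meant almost everywhere on $\mathbb R^{D-1}$. The vectors $\bm u_2,\dots,\bm u_D$ form a basis, being the rows of $\bm A/2$. Taking their inner products with Equation~\ref{eq:idem} and using Lemma~\ref{lem:llr}, we see that calibration is equivalent to
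\begin{equation}
\label{eq:pair}
\log\frac{f_1(\bm l)}{f_i(\bm l)}=\bm u_i^T\bm l,\qquad 2\leq i\leq D.
\end{equation}
Let $g_i$ be the density of $\mathcal N(\bm\mu_1-\bm\Sigma\bm u_i,\bm\Sigma)$. With $\bm x=\bm l-\bm\mu_1$ and $c_i=\bm u_i^T\bm\mu_1-\frac12\bm u_i^T\bm\Sigma\bm u_i$,
\begin{equation}
\label{eq:squares}
\log\frac{f_1(\bm l)}{g_i(\bm l)}
=\tfrac12(\bm x+\bm\Sigma\bm u_i)^T\bm\Sigma^{-1}(\bm x+\bm\Sigma\bm u_i)-\tfrac12\bm x^T\bm\Sigma^{-1}\bm x
=\bm u_i^T\bm l-c_i.
\end{equation}
So Equation~\ref{eq:pair} says that $f_i=e^{-c_i}g_i$. Since $f_i$ and $g_i$ both have mass one, this holds if and only if $f_i=g_i$ and $c_i=0$.

The conditions $f_i=g_i$ are (a). The conditions $c_i=0$ are (b), because Equations~\ref{eq:u} and~\ref{eq:AB} give, for $1\leq i\leq D-1$,
\[
(\bm A\bm\mu_1)_i=2\bm u_{i+1}^T\bm\mu_1,\qquad
(\bm B\vect(\bm\Sigma))_i=t_i^2\Sigma_{ii}+2\sum_{b<i}t_is_b\Sigma_{ib}+\sum_{j,b<i}s_js_b\Sigma_{jb}=\bm u_{i+1}^T\bm\Sigma\bm u_{i+1},
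\]
and the difference of these two numbers is $2c_{i+1}$.
\end{proof}

\section{Proof of the formulas with the divergences}
\label{app:div}

\begin{proof}[Proof of Corollary~\ref{cor:div}]
The $k$th row of $\bm V$ is $s_k[1,\dots,1,-k,0,\dots,0]$, with $k$ ones. Therefore $\bm V\bm V^T=\bm I$ and $\bm V\bm 1=\bm 0$, where $\bm 1$ is the all-ones vector. By Lemma~\ref{lem:llr}, $\bm V^T\bm u_i$ has $1$ in position $1$, $-1$ in position $i$, and zeros elsewhere. Multiplying by $\bm V$ gives $\bm u_i=\bm v_1-\bm v_i$, so (a) gives $\bm\mu_i-\bm\mu_j=\bm\Sigma(\bm v_i-\bm v_j)$ for all $i$ and $j$. The divergence between $\mathcal N(\bm\mu_i,\bm\Sigma)$ and $\mathcal N(\bm\mu_j,\bm\Sigma)$ is $\frac12(\bm\mu_i-\bm\mu_j)^T\bm\Sigma^{-1}(\bm\mu_i-\bm\mu_j)$, which yields the first formula.

With $q_i=\frac12\bm v_i^T\bm\Sigma\bm v_i$, that formula reads
\[
\bm\Delta=\bm q\bm 1^T+\bm 1\bm q^T-\bm V^T\bm\Sigma\bm V.
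\]
Multiplying by $\bm V$ on the left and $\bm V^T$ on the right gives the second formula. This computation is valid for every symmetric $\bm\Sigma$, so the linear map $\bm\Sigma\mapsto\bm\Delta$ is injective. The square matrix $\bm M$ represents this map on the positive definite matrices, which span the symmetric ones. Hence $\bm M$ is invertible.

Finally, since $\sum_j\bm v_j=\bm 0$, Equation~\ref{eq:idem} can be written $\bm l=-\sum_j\bm v_j\log\big(f_i(\bm l)/f_j(\bm l)\big)$. Its expectation under $H_i$ is the third formula.
\end{proof}

\end{document}
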